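# Exact Thresholds for $l_1$ Recovery of Spike Trains with a Missing Frequency Band

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A sequence of length $N$ with at most $N_t$ nonzero entries is to be recovered by $l_1$ minimization from its noiseless discrete Fourier transform, of which $N_w$ consecutive coefficients are missing. We show that every such sequence is recovered if and only if $N_t(N_w+1)<N$. The proof rests on an extremal principle: among sets of a given size, intervals can carry the largest fraction of the $l_1$-norm of a sequence bandlimited to an interval. For spikes at independent random sites, with arbitrary amplitudes, the thresholds are much higher. If $N/N_w$ tends to a limit strictly between the integers $r-1$ and $r$, the critical number of spikes has order $N^{1-1/r}$. If $(N_w\log N)/N$ has a finite limit, there is a critical density of spikes, given by a variational formula.

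**Key words.** uncertainty principle, signal recovery, $l_1$-methods, sparse spike trains, Logan's phenomenon, phase transition

**AMS subject classifications.** 42A05, 94A12, 60F10

## 1. Introduction

Suppose that a sequence of length $N$ has at most $N_t$ nonzero entries, and that its Fourier transform is known except on a set $W$ of $N_w$ frequencies. Among the sequences consistent with the data, choose the one of least $l_1$-norm. Donoho and Stark (1987, Theorem 9), following Santosa and Symes (1986), showed that this returns the original sequence whenever

$$2N_tN_w<N. \tag{1.1}$$

For general $W$ the factor 2 cannot be lowered, as periodic spike trains show. In the applications that prompted the result, however, what is lost is a *band* of frequencies. Donoho and Stark found (1.1) very restrictive. On the evidence of the $l_2$ theory, they suggested that for a band the worst arrangement of spikes is a single block, and that far more spikes can be recovered if they are scattered at random.

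We settle both questions for the $l_1$ method. When $W$ is an interval, the exact condition for recovering every sequence with at most $N_t$ spikes is

$$N_t\,(N_w+1)<N. \tag{1.2}$$

This holds for every $N$, with no divisibility assumption and no error term. Behind it is an $l_1$ counterpart of Conjecture 2 of Donoho and Stark, valid for all $N_t$ and $N_w$: no set concentrates bandlimited sequences better than an interval of the same size.

For random spikes, the answer is governed by the ratio

$$R\equiv\frac{N}{N_w+1}. \tag{1.3}$$

By (1.2), the smallest support on which the method can fail has $\lceil R\rceil$ points. We show that, when $R$ tends to a non-integer limit, a random support fails at the same order of density at which it first contains $\lceil R\rceil$ points close together. For example, suppose that 15% of the frequencies are missing and $N$ is large. Then (1.1) guarantees 3 spikes, the true worst-case limit is 6, and the limit for random spikes has order $N^{6/7}$.

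The closest earlier results concern continuous time. Malykhin and Ryutin (2014) showed, for large $n$, that $\pi/(n+1)$ is the least measure of a set carrying half the $L_1$-norm of a trigonometric polynomial of order $n$. Abreu and Speckbacher (2026) proved that intervals maximize the $L_2$ concentration of bandlimited functions. Their method was adapted to $L_1$ and $L_p$ on the circle by Areshidze (2026) and by Gorbachev and Tikhonov (2026). That method moves sets and zeros infinitesimally, which cannot be done on a lattice. Sampling does not transfer the conclusions either, since (1.2) is exact even for two spikes.

In discrete time, Donoho and Logan (1992) gave sufficient conditions in terms of the local density of the spikes. Candès and Fernandez-Granda (2014) proved recovery for well separated spikes. Kaba *et al.* (2019) described the recoverable supports for prime $N$ by a finite family of inequalities. The theory of Candès, Romberg and Tao (2006) concerns random $W$. To our knowledge (1.2) and the thresholds below are new, apart from the limiting cases noted in section 6.

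Section 2 proves the extremal principle, and section 3 derives (1.2). Section 4 shows that the spikes need only be counted locally. Section 5 applies this to random spike trains. Section 6 discusses the sources of the arguments and what remains open.

## 2. The Discrete-Time $l_1$ Principle

Sites and frequencies are integers modulo $N$, and an *interval* is a set of cyclically consecutive residues. The transform of $h$ is $\hat h_w=N^{-1/2}\sum_x h_xe^{-2\pi iwx/N}$. A sum over $x$ with no stated range runs over one period. We abbreviate $k=N_t$ and $m=N_w$, and assume $1\le k\le N$ and $1\le m\le N-1$.

Throughout sections 2–5, $W$ is an interval of $m$ frequencies. Let $B_1(W)$ be the space of complex sequences whose transforms vanish off $W$. Let $P_T$ be multiplication by the indicator $1_T$ of a set of sites $T$, and let $U$ be the complement of $T$. Put

$$\mu_m(T)\equiv\max_{0\ne h\in B_1(W)}\frac{\|P_Th\|_1}{\|h\|_1}. \tag{2.1}$$

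This number does not depend on the position of $W$. It is invariant under translation of $T$, and nondecreasing in both $T$ and $m$.

**Theorem 1.** *Among sets $T$ with $k$ elements, $\mu_m(T)$ is largest when $T$ is an interval. If $m\ge2$ and $k+m\le N$, intervals are the only maximizers.*

We first pass to real functions. Let $\mathcal T_m$ be the space of real-valued functions of the form

$$f(x)=\sum_{l=0}^{m-1}c_l\,e^{\pi i(2l-m+1)x/N}. \tag{2.2}$$

It has dimension $m$, is invariant under translation, and its elements satisfy $f(x+N)=(-1)^{m-1}f(x)$. A nonzero element has at most $m-1$ zeros modulo $N$, so real values can be prescribed at any $m$ distinct sites. Every product of $m-1$ factors $\sin(\pi(x-z)/N)$, with $z$ real, belongs to $\mathcal T_m$. An element with $m-1$ real zeros modulo $N$ is a multiple of the corresponding product.

After multiplication by a fixed exponential of modulus one, the elements $h$ of $B_1(W)$ become the sums (2.2) with arbitrary complex coefficients. Then $\operatorname{Re}(e^{i\theta}h)\in\mathcal T_m$ and

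$$|h|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\theta}h)|\,d\theta .$$

Hence the maximum in (2.1) may be taken over $\mathcal T_m$.

If $m=1$, every set has $\mu_m(T)=k/N$. If $k+m>N$, every set has $\mu_m(T)=1$. For the rest of this section we therefore assume $m\ge2$ and $k+m\le N$. We fix a maximizing set $T$ and write $\lambda=\mu_m(T)$. Since $U$ has at least $m$ elements, $\lambda<1$.

The idea is to take one run of $U$, together with the zeros of an extremal function lying in it, and slide both by one site. The following lemma gives the means of computing the effect exactly.

**Lemma 1.** *There are a set $Z\subset U$ of $m-1$ sites, a function $f(x)=C\prod_{z\in Z}\sin(\pi(x-z)/N)$ with $C\neq0$, and a real sequence $\sigma$ with $\sigma(x+N)=(-1)^{m-1}\sigma(x)$, such that*

*(a) $\sum_x\sigma(x)F(x)=0$ for every $F\in\mathcal T_m$;*

*(b) $\sigma(x)=(\lambda-1_T(x))\operatorname{sgn}f(x)$ wherever $f(x)\ne0$;*

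*(c) $|\sigma|\le\lambda$ on $U$.*

**Proof.** The convex function $\|P_Tf\|_1$ attains its maximum over the $l_1$ unit ball of $\mathcal T_m$ at an extreme point $f$. Let $Z$ be the set of sites where $f$ vanishes. If $|Z|\le m-2$, some nonzero $g\in\mathcal T_m$ vanishes on $Z$ and has $\sum_x g\operatorname{sgn}f=0$. Then $\|f\pm tg\|_1=1$ for small $t$, and $f$ is not extreme. So $|Z|=m-1$, and $f$ has the stated form.

Since $T$ is a maximizing set, every value of $|f|$ on $T$ is at least as large as every value on $U$. As $f$ does not vanish on all of $U$, we get $Z\subset U$.

For every $F\in\mathcal T_m$, the definition of $\lambda$ gives

$$(1-\lambda)\sum_{T}F\operatorname{sgn}f\le\lambda\sum_U|F|.$$

By the Hahn–Banach theorem, the left side equals $\sum_U\sigma F$ for some $\sigma$ on $U$ with $|\sigma|\le\lambda$. Equality holds for $F=f$, which forces $\sigma=\lambda\operatorname{sgn}f$ on $U\setminus Z$. Put $\sigma=(\lambda-1)\operatorname{sgn}f$ on $T$, and extend $\sigma$ from one period by the stated rule. □

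All real zeros of $f$ are integers, so $f(x)f(x+1)\ge0$ for every integer $x$. Define the $N$-periodic sequence

$$\nu(x)\equiv\big(\sigma(x+1)-\sigma(x)\big)\,f(x+1).$$

Applying (a) to $f$ and to its translate gives

$$\sum_x\nu(x)=0. \tag{2.3}$$

A *run* is a maximal set of consecutive integers $\{a,\dots,b\}$ in $U$. Its *block* is $\{a-1,\dots,b\}$. The blocks of different runs are disjoint. If $x$ lies in no block, then $x$ and $x+1$ are both in $T$, and $\nu(x)=0$ by (b). On a block, (b) and (c) give

$$\nu(a-1)=|f(a)|,\qquad \nu(x)=\lambda|f(x+1)|-\sigma(x)f(x+1)\ge0\quad(a\le x<b). \tag{2.4}$$

Thus $\nu$ can be negative only at the last site of a block.

Given a run, write $f=f_1f_2$, where $f_1$ is the product of the sine factors whose zeros lie in that run. Then $f_2$ has no zero on the real interval $[a-1,b+1]$, and $\log|f_2|$ is concave there. So

$$\psi(x)\equiv f_2(x)/f_2(x+1)$$

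is positive and nondecreasing on the block. It is strictly increasing if some point of $Z$ lies outside the run.

**Lemma 2.** *For every run, $\sum_{x=a-1}^{b}\nu(x)\psi(x)\ge0$.*

**Proof.** Let $F(x)=f_1(x+1)f_2(x)$, which belongs to $\mathcal T_m$. Let $T'$ be obtained from $T$ by removing $a-1$ and adding $b$. We examine the period $a-1\le x\le a+N-2$.

On the block, $F(x)=\psi(x)f(x+1)$ and $1_{T'}(x)=1_T(x+1)$. By (b),

$$(\lambda-1_{T'}(x))\,|F(x)|=\sigma(x+1)F(x).$$

Off the block, $x$ and $x+1$ lie in $[b+1,a+N-1]$, where $f_1$ has no zero. There $F(x)$ is a positive multiple of $f(x)$, and $1_{T'}(x)=1_T(x)$. So

$$(\lambda-1_{T'}(x))\,|F(x)|=\sigma(x)F(x).$$

Sum these identities over the period, and subtract $\sum_x\sigma F=0$. The result is

$$\lambda\|F\|_1-\|P_{T'}F\|_1=\sum_{x=a-1}^{b}\big(\sigma(x+1)-\sigma(x)\big)F(x)=\sum_{x=a-1}^b\nu(x)\psi(x).$$

The left side is nonnegative, because $T'$ has $k$ elements and $T$ is a maximizer. □

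**Proof of Theorem 1.** By Lemma 2 and (2.4), each block satisfies

$$\psi(b)\sum_{x=a-1}^b\nu(x)\ \ge\ \sum_{x=a-1}^{b-1}\nu(x)\big(\psi(b)-\psi(x)\big)\ \ge\ 0.$$

The block sums of $\nu$ add up to zero by (2.3), so each is zero. Hence $\nu$ vanishes identically on any block where $\psi$ is strictly increasing. In view of (2.4), we have shown:

(\*) If some point of $Z$ lies outside a run, then $\nu=0$ on its block, and the first site of the run belongs to $Z$.

Suppose there are at least two runs. One of them meets $Z$, since $m\ge2$. By (\*), all the others meet $Z$ too. Then (\*) applies to every run, and $\nu\equiv0$.

It follows that $\sigma(x+1)-\sigma(x)$ vanishes unless $x+1\in Z$. This difference is orthogonal to $\mathcal T_m$ and is supported on $m-1$ sites, so it is zero. Thus $\sigma$ is constant, and the constant is nonzero by (b). For even $m$ this contradicts $\sigma(x+N)=-\sigma(x)$. For odd $m$ it contradicts (a), since $1\in\mathcal T_m$. So there is only one run, and $T$ is an interval. □

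## 3. The Exact Threshold

Let $s$ be a complex sequence whose transform is observed off $W$. The $l_1$ method solves

$$\min\|s'\|_1\quad\text{subject to}\quad s'-s\in B_1(W). \tag{3.1}$$

We say that $s$ is *recovered* if it is the unique solution. A set $T$ is *recoverable* if every $s$ supported in $T$ is recovered. The following criterion is well known (Donoho and Huo, 2001; Gribonval and Nielsen, 2003).

**Lemma 3.** *$T$ is recoverable if and only if $\mu_m(T)<1/2$.*

**Proof.** If $\mu_m(T)<1/2$, $s$ is supported in $T$, and $0\neq h\in B_1(W)$, then

$$\|s+h\|_1\ge\|s\|_1-\|P_Th\|_1+\|P_Uh\|_1>\|s\|_1.$$

Otherwise some nonzero $h\in B_1(W)$ has $\|P_Uh\|_1\le\|P_Th\|_1$. Then $s=P_Th$ is not recovered, because $-P_Uh$ is feasible in (3.1). □

**Theorem 2.** *If $k(m+1)<N$, every set of $k$ sites is recoverable. If $k(m+1)\ge N$, an interval of $k$ sites is not recoverable.*

For the second assertion, and again in section 5, we need a way of making bandlimited sequences from bandlimited functions. Let $g$ be a continuous integrable function on $\mathbf R$ of bounded variation. Suppose its transform $\hat g(\omega)=\int g(u)e^{-2\pi i\omega u}du$ vanishes for $|\omega|\ge1/2$. For $\tau\ge R$ put

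$$h_x\equiv\sum_{y\equiv x\ (\mathrm{mod}\ N)}g(y/\tau)\,e^{\pi iy/\tau}. \tag{3.2}$$

Since $\tau\ge1$, Poisson summation gives

$$\hat h_w=\tau N^{-1/2}\,\hat g\Big(\frac{\tau w}{N}-\frac12\Big),\qquad 0\le w<N. \tag{3.3}$$

This vanishes unless $0<w<N/\tau\le m+1$. So $h\in B_1(\{1,\dots,m\})$.

**Proof of Theorem 2.** By Theorem 1, in both parts we may take $T=\{0,\dots,k-1\}$.

Suppose first that $k(m+1)<N$, and put $\theta=\pi k/N$. The Gaussian binomial formula reads

$$\prod_{l=0}^{m-1}\big(1-Xe^{i(2l-m+1)\theta}\big)=\sum_{j=0}^m(-1)^jb_jX^j,\qquad b_j=\prod_{n=1}^j\frac{\sin((m+1-n)\theta)}{\sin(n\theta)}.$$

The roots of this polynomial are the eigenvalues of translation by $k$ on the exponentials in (2.2). Hence

$$\sum_{j=0}^m(-1)^jb_j\,f(x+jk)=0\qquad(f\in\mathcal T_m). \tag{3.4}$$

Since $(m+1)\theta<\pi$, all $b_j$ are positive. Moreover

$$\sin((m+1-j)\theta)-\sin(j\theta)=2\cos\frac{(m+1)\theta}2\,\sin\frac{(m+1-2j)\theta}2,$$

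so $b_j-b_{j-1}$ has the sign of $m+1-2j$. The maximum of $b_j$ is therefore attained at most twice. Let it be attained at $j_0$.

The $m+1$ sets $T_j=T+(j-j_0)k$ are disjoint modulo $N$. Solving (3.4) for its $j_0$th term and summing, we find

$$\|P_Tf\|_1\le\sum_{j\ne j_0}\frac{b_j}{b_{j_0}}\|P_{T_j}f\|_1\le\|P_Uf\|_1. \tag{3.5}$$

If the two ends are equal, $f$ vanishes outside $T$ and at most one other $T_j$. It then has at least $N-2k>k(m-1)\ge m-1$ zeros, so $f=0$. Thus $\mu_m(T)<1/2$.

Now suppose that $k(m+1)\ge N$, that is, $k\ge R$. The case $k=N$ is trivial, so let $k<N$. Consider

$$\phi(u)=\frac{\cos\pi u}{1-4u^2},\qquad \hat\phi(\omega)=\frac\pi2\cos(\pi\omega)\,1_{[-1/2,1/2]}(\omega).$$

For $|u|<1/2$ the series $\sum_{j\in\mathbf Z}(4(u+j)^2-1)^{-1}$ telescopes to zero. Therefore

$$|\phi(u)|=\sum_{j\ne0}|\phi(u+j)|\qquad(|u|<1/2).$$

With $g(u)=\phi(u-\frac{k-1}{2k})$, this gives

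$$\sum_{y=0}^{k-1}|g(y/k)|=\sum_{y\in\mathbf Z\setminus\{0,\dots,k-1\}}|g(y/k)|. \tag{3.6}$$

Form $h$ by (3.2) with $\tau=k$. It is nonzero, since $\hat h_1\neq0$ by (3.3). By the triangle inequality, $\|P_Th\|_1-\|P_Uh\|_1$ is at least the left side of (3.6) minus the right side. So $\mu_m(T)\ge1/2$. □

The same minimization describes the discrete form of the phenomenon discovered by Logan (1965), with the noise in the role of the spike train.

**Corollary 1.** *Let $W$ be an interval. Suppose a signal in $B_1(W)$ is altered arbitrarily at no more than $N_t$ unknown sites. The signal is always the unique $l_1$-closest element of $B_1(W)$ to the altered sequence if and only if $N_t(N_w+1)<N$.*

## 4. A Local Principle

Theorem 2 allows fewer than $R$ spikes in the whole sequence. In fact almost as many may be allowed in each stretch of length comparable to $R$.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is a constant $A\ge1$, independent of $N$ and $m$, with the following property. If every interval of at most $AR$ sites contains at most $(1-\varepsilon)R$ points of $T$, then $T$ is recoverable.*

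By Theorem 2, the factor $1-\varepsilon$ cannot be replaced by 1. The proof needs two lemmas. The first shows that $\mu_m$ stays away from $1/2$ below the threshold.

**Lemma 4.** *For each $\eta\in(0,1)$ there are $c>0$ and $m_0$ such that $\mu_m(T)\le\frac12-c$ whenever $m\ge m_0$ and $|T|(m+1)\le(1-\eta)N$.*

**Proof.** By Theorem 1 we may take $T=\{0,\dots,k-1\}$. Let $m\ge3$, so that $N\ge4k$. Put

$$\beta_0=1,\qquad\beta_j=\Big(\frac{\sin(\pi\eta j/2)}{\pi\eta j/2}\Big)^2\quad(j\neq 0).$$

Then $\beta_j\le\beta_1<1$ for $j\ne0$. The series $\sum_j\beta_je^{2\pi ij\omega}$ is a triangle function supported within $\eta/2$ of the integers. Hence $\sum_j(-1)^j\beta_je^{2\pi ij\omega}=0$ for $|\omega|\le(1-\eta)/2$.

For $f\in\mathcal T_m$, the frequencies of $j\mapsto f(x+jk)$ lie in this range. So $\sum_j(-1)^j\beta_jf(x+jk)=0$, and

$$\|P_Tf\|_1\le\sum_{y\in\mathbf Z\setminus\{0,\dots,k-1\}}\beta_{\lfloor y/k\rfloor}\,|f(y)|.$$

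The terms with $-N/2\le y<N/2$ contribute at most $\beta_1\|P_Uf\|_1$. Every other $y$ has $|\lfloor y/k\rfloor|\ge|y|/(2k)$. Their total weight in any one residue class modulo $N$ is at most

$$2\sum_{l\ge1}\frac{16k^2}{\pi^2\eta^2(l-\frac12)^2N^2}=\frac{16k^2}{\eta^2N^2}\le\frac{16}{\eta^2m^2}.$$

Choose $m_0\ge 3$ so that this is at most $(1-\beta_1)/4$. Then $\mu=\mu_m(T)$ satisfies $\mu\le\beta_1(1-\mu)+(1-\beta_1)/4$. This gives $\mu\le\frac12-(1-\beta_1)/8$. □

The second lemma localizes $T$ at the cost of a slightly wider band.

**Lemma 5.** *Let $d$ and $L$ be positive integers with $m+2d<N$. Then*

$$\Big(1-\frac N{2dL}\Big)\mu_m(T)\le\max_y\ \mu_{m+2d}\big(T\cap[y-L,y+L]\big). \tag{4.1}$$

**Proof.** We use the Fejér kernel

$$K(x)=\frac1{Nd}\,\frac{\sin^2(\pi dx/N)}{\sin^2(\pi x/N)}.$$

It is nonnegative, has sum 1, and its transform is supported in $|w|<d$. For $0<|x|\le N/2$ we have $K(x)\le N/(4dx^2)$. So its mass outside $[-L,L]$ is at most $N/(2dL)$.

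For $h\in B_1(W)$, each sequence $h^y=h\cdot K(\cdot-y)$ is bandlimited to an interval of $m+2d$ frequencies, and $\sum_y\|h^y\|_1=\|h\|_1$. If $\mu$ is the right side of (4.1), then

$$\Big(1-\frac N{2dL}\Big)\|P_Th\|_1\le\sum_y\|P_{T\cap[y-L,y+L]}h^y\|_1\le\mu\|h\|_1.\qquad\square$$

**Proof of Theorem 3.** We may assume $(1-\varepsilon)R\ge1$, since otherwise $T$ is empty. Take $c$ and $m_0$ from Lemma 4 with $\eta=\varepsilon/2$, and enlarge $m_0$ so that $m_0\ge8/\varepsilon$.

If $m<m_0$, any $A\ge m_0+1$ has $AR\ge N$. The hypothesis then gives $|T|<R$, and Theorem 2 applies.

If $m\ge m_0$, put $d=\lfloor\varepsilon m/4\rfloor\ge\varepsilon m/8$ and $L=\lceil N/(cd)\rceil$. Then $2L+1\le AR$ for some $A$ depending only on $\varepsilon$. Also

$$(1-\varepsilon)R\,(m+2d+1)\le(1-\varepsilon/2)N.$$

So $m+2d<N$, and Lemma 4 bounds the right side of (4.1) by $\frac12-c$. Hence $\mu_m(T)\le(\frac12-c)/(1-\frac c2)<\frac12$. □

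## 5. Recovery when $T$ is Random

Let each site belong to $T$ independently with probability $\rho$, so that the expected number of spikes is $\rho N$. Let $\Pi$ be the probability that $T$ is recoverable. Only the positions are random; the amplitudes may be chosen after $T$ is seen.

### 5.1 A Wide Missing Band

**Theorem 4.** *(i) Let $r\ge2$ be an integer and $0<\varepsilon<1$. There is a constant $C=C(r,\varepsilon)$ such that, whenever $r-1+\varepsilon\le R\le r$,*

$$(1-\rho^r)^{CN}\le\Pi\le(1-\rho^r)^{\lfloor N/r\rfloor}. \tag{5.1}$$

*Thus, as $N\to\infty$ with $R$ in this range, $\Pi\to1$ if $\rho N/N^{1-1/r}\to0$, and $\Pi\to0$ if $\rho N/N^{1-1/r}\to\infty$.*

*(ii) Let $R\to\infty$ with $R=o(\log N)$, and let $\rho=N^{-\gamma/R}$ with $\gamma>0$ fixed. Then $\Pi\to1$ if $\gamma>1$, and $\Pi\to0$ if $\gamma<1$.*

**Proof.** Put $r=\lceil R\rceil$ in both parts. By Theorem 2, a recoverable set contains no interval of $r$ sites. There are $\lfloor N/r\rfloor$ disjoint such intervals, which gives the upper bound in (5.1) for every $R$. In (ii), $\lfloor N/r\rfloor\rho^r=N^{1-\gamma+o(1)}$, so $\Pi\to0$ when $\gamma<1$.

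For the lower bound in (i), note that $r-1\le(1-\varepsilon/r)R$. Let $A$ be the constant of Theorem 3 for $\varepsilon/r$. Call a set of $r$ sites a *cluster* if it lies in an interval of at most $Ar$ sites. There are at most $(Ar)^{r-1}N$ clusters, and $T$ is recoverable if it contains none. For each cluster, the event that $T$ does not contain it is decreasing and has probability $1-\rho^r$. Decreasing events are positively correlated under a product measure (Harris, 1960). This proves (5.1) with $C=(Ar)^{r-1}$.

Finally, let $\gamma>1$ in (ii). Choose $\varepsilon>0$ with $\gamma(1-\varepsilon)>1$, and take $A$ from Theorem 3. The hypothesis of that theorem fails with probability at most

$$N\,2^{AR}\rho^{(1-\varepsilon)R}=N^{1-\gamma(1-\varepsilon)+o(1)}\to0.\qquad\square$$

### 5.2 A Narrow Missing Band

When $R$ reaches the order of $\log N$, a positive fraction of all sites may carry spikes. To describe that fraction, let $\mathcal B$ be the set of real continuous functions $g$ on $\mathbf R$ with $\int|g|=1$ and $\hat g$ supported in $[-\frac12,\frac12]$. Such functions satisfy $|g|\le1$ and $|g'|\le\pi$. They have bounded variation, by Bernstein's inequality $\|g'\|_1\le\pi\|g\|_1$.

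For a nonnegative measure $\xi$, put

$$M(\xi)\equiv\sup_{g\in\mathcal B}\int|g|\,d\xi,$$

and write $M(a)$ when $\xi$ has density $a$. Let

$$D(a,\rho)=a\log\frac a\rho+(1-a)\log\frac{1-a}{1-\rho}.$$

For $0<\rho<\frac12$ and $\kappa\ge 0$ define

$$I(\rho)\equiv\inf\Big\{\int_{\mathbf R}D(a(u),\rho)\,du:\ 0\le a\le1,\ M(a)>\tfrac12\Big\}, \tag{5.2}$$

$$\rho_c(\kappa)\equiv\sup\{\rho\in(0,\tfrac12):I(\rho)>\kappa\}.$$

Thus $I(\rho)$ is the entropy cost of the cheapest fluctuation in spike density that defeats the method.

**Theorem 5.** *Let $N\to\infty$ with $(\log N)/R\to\kappa\in[0,\infty)$, and let $\rho\in(0,1)$ be fixed. Then $\Pi\to1$ if $\rho<\rho_c(\kappa)$, and $\Pi\to0$ if $\rho>\rho_c(\kappa)$. Here $\rho_c(0)=\frac12$, and $0<\rho_c(\kappa)<\frac12$ for $\kappa>0$.*

The proof compares a finite window of $T$ with a measure on the line. Fix $A$. For a set $S$ of integers in $[-AR,AR]$, put $\xi_S=R^{-1}\sum_{x\in S}\delta_{x/R}$. These measures lie in the weakly compact set of nonnegative measures on $[-A,A]$ of mass at most $2A+1$. On that set $M$ is continuous, because $\mathcal B$ is uniformly bounded and equicontinuous.

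**Lemma 6.** *If $m\to\infty$ and $R\to\infty$, then $\mu_m(S)-M(\xi_S)\to0$ uniformly over $S\subset[-AR,AR]$.*

**Proof.** By compactness, it is enough to show that $\xi_S\to\xi$ implies $\mu_m(S)\to M(\xi)$.

Given $g\in\mathcal B$, form $h$ by (3.2) with $\tau=R$. Since $g$ is integrable and has bounded variation, $\|h\|_1\le R(1+o(1))$. Since $N/R\to\infty$, the terms of (3.2) with $|y|\ge N/2$ have total modulus $o(R)$. So $\|P_Sh\|_1=R(\int|g|\,d\xi+o(1))$. It follows that $\liminf\mu_m(S)\ge M(\xi)$.

Conversely, let $f\in\mathcal T_m$ be extremal for $S$, with $\|f\|_1=R$. Its coefficients in (2.2) have modulus at most $R/N=1/(m+1)$. Hence $|f(Ru)|\le e^{\pi|\operatorname{Im}u|}$ for complex $u$. Every subsequence therefore has a further subsequence along which $f(Ru)$ converges locally uniformly to an entire function $g$ obeying the same bound.

Riemann sums on bounded intervals show that $\int|g|\le1$. By the Paley–Wiener theorem, $\hat g$ is supported in $[-\frac12,\frac12]$. Along this subsequence, $\mu_m(S)\to\int|g|\,d\xi\le M(\xi)$. □

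We also use Mogulskii's large deviation theorem (Dembo and Zeitouni, 1998, Theorem 5.1.2), in the following form. Let $S=T\cap[-AR,AR]$, with $2AR<N$ and $R\to\infty$. Put $J(\xi)=\int_{-A}^AD(a(u),\rho)\,du$ if $\xi$ has a density $a$ with values in $[0,1]$, and $J(\xi)=\infty$ otherwise. Then, for weakly open $\mathcal O$ and weakly closed $\mathcal C$,

$$\liminf\frac{\log\Pr(\xi_S\in\mathcal O)}R\ge-\inf_{\mathcal O}J,\qquad\limsup\frac{\log\Pr(\xi_S\in\mathcal C)}R\le-\inf_{\mathcal C}J. \tag{5.3}$$

**Proof of Theorem 5.** We begin with three properties of $I$.

First, let $\rho<\theta<\frac12$. Since $|g|\le1$ on $\mathcal B$, the condition $M(a)>\frac12$ forces $a>\theta$ on a set of measure at least $\frac12-\theta$. So $I(\rho)\ge(\frac12-\theta)D(\theta,\rho)$. In particular $I$ is positive, and $I(\rho)\to\infty$ as $\rho\to0$.

Second, fix $g\in\mathcal B$ and a bounded interval $E$ with $\int_E|g|>\frac12$. Taking $a=1-\rho$ on $E$ and $a=\rho$ elsewhere gives $I(\rho)\le|E|\,D(1-\rho,\rho)$. So $I$ is finite, and $I(\rho)\to0$ as $\rho\to\frac12$. These two properties give the last sentence of the theorem.

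Third, for $0<\eta<1$ put $a'=\eta+(1-\eta)a$ and $\rho'=\eta+(1-\eta)\rho$. By the normalization of $\mathcal B$ and the joint convexity of $D$,

$$M(a')=\eta+(1-\eta)M(a),\qquad D(a',\rho')\le(1-\eta)D(a,\rho). \tag{5.4}$$

Hence $I(\rho')\le(1-\eta)I(\rho)$ when $\rho'<\frac12$, and $I$ is strictly decreasing.

Now let $\kappa>0$, so that both $m$ and $R$ tend to infinity.

*Failure.* Let $\rho>\rho_c(\kappa)$. As $\Pi$ is nonincreasing in $\rho$, we may assume $\rho<\frac12$, and then $I(\rho)<\kappa$. Choose $a$ in (5.2) with integral less than $\kappa$. For some $A$ and $\delta>0$, its restriction to $[-A,A]$ has $M>\frac12+\delta$.

Apply (5.3) to the open set $\{M>\frac12+\delta\}$, and then Lemma 6. For large $N$, the set $T\cap[-AR,AR]$ is not recoverable with probability at least $N^{-\alpha}$, for some $\alpha<1$. The number of disjoint translates of this window is of order $N/\log N$, and they are independent. So $\Pi\to0$.

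*Success.* Let $\rho<\rho'<\rho_c(\kappa)$, so that $I(\rho')>\kappa$. Define $\eta$ by $\rho'=\eta+(1-\eta)\rho$, and choose $\varepsilon>0$ with $I(\rho')>(1+2\varepsilon)\kappa$. Put

$$d=\lfloor\varepsilon m\rfloor,\qquad m'=m+2d,\qquad R'=\frac N{m'+1},\qquad L=\Big\lceil\frac N{\eta d}\Big\rceil .$$

Then $(\log N)/R'\to(1+2\varepsilon)\kappa$, and $L\le AR'$ for a fixed $A$.

Suppose $\mu_m(T)\ge\frac12$. By Lemma 5, for some $y$ the set $S=(T-y)\cap[-AR',AR']$ has $\mu_{m'}(S)\ge\frac12-\frac\eta4$. Form $\xi_S$ with $R'$ in place of $R$. For large $N$, Lemma 6 places $\xi_S$ in the closed set $\mathcal C=\{M\ge\frac12-\frac\eta2\}$.

Take any density $a$ in $\mathcal C$ with values in $[0,1]$, and extend it by $\rho$ outside $[-A,A]$. By (5.4), $M(a')\ge(1+\eta^2)/2>\frac12$, and so $\int D(a,\rho)\ge I(\rho')$. Thus $\inf_{\mathcal C}J\ge I(\rho')$. Using (5.3) and summing over the $N$ values of $y$,

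$$1-\Pi\le N\exp\big(-R'(I(\rho')-o(1))\big)\to0.$$

It remains to treat $\kappa=0$. If $\rho<\frac12$, then $\rho<\rho_c(\kappa')$ for some $\kappa'>0$. Widening the band to $\lfloor\kappa'N/\log N\rfloor$ frequencies can only decrease $\Pi$, so $\Pi\to1$ by the case just proved. If $\rho>\frac12$, then $|T|\ge N/2$ with probability tending to one. A single exponential then shows that $\mu_m(T)\ge\frac12$. □

## 6. Discussion

**a.** The move in Lemma 2 is a lattice version of the *relative translations* of Abreu and Speckbacher (2026). They shift the zeros in one gap and show that a second derivative has the wrong sign, using the fact that the extremal function has the same modulus at all boundary points. That fact has no discrete counterpart. Here the identity (2.3) takes its place. It is usable because $l_1$ extremals have their zeros on the lattice, a feature also exploited by Kaba *et al.* (2019). The function $\phi$ of section 3 is the classical extremal of the continuous-time problem treated by Malykhin and Ryutin (2014).

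**b.** Controlling concentration by the local density of $T$ is an idea of Donoho and Logan (1992), who used the large sieve. Theorem 3 supplies the best possible count, at the price of a longer window. The extreme cases of section 5 connect with earlier work. When $r=2$, recovery of $o(\sqrt N)$ random spikes also follows from the separation theorem of Candès and Fernandez-Granda (2014). When $\kappa=0$, the mechanism is the local averaging behind the Donoho–Logan bounds. The exponents $1-1/r$ for $r\ge3$ depend on knowing the exact size of the smallest bad set.

**c.** All the theorems assume that $W$ is an interval. One step does not. For an arbitrary set $W$ of $m$ frequencies, translation by $k$ on $B_1(W)$ is still annihilated by a polynomial of degree $m$. Selecting its largest coefficient, as in (3.5), shows that an interval of $k\le N/(m+1)$ sites carries at most half the $l_1$-norm of any $h\in B_1(W)$.

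When both sets are arbitrary, (1.2) is not sufficient for composite $N$. Take $N=n^2$ with $n\ge 4$ even, let $W$ be the multiples of $n$, and let $T$ consist of half of those multiples. We do not know whether (1.2) suffices for arbitrary $W$ when $N$ is prime.

**d.** Theorem 4 does not determine the order of the threshold when $R$ approaches an integer from above, since blocks of $r-1$ spikes are then nearly critical. We have also not evaluated $I(\rho)$ in closed form.

## 7. Conclusion

When one band of frequencies is missing and the data are noiseless, a block of consecutive spikes is the worst case for the $l_1$ method, and $N_t(N_w+1)<N$ is the exact condition for uniform recovery. This is about twice the number of spikes that the general uncertainty principle allows. Scattering the spikes helps far more. For a fixed non-integer ratio $R$, the limit rises from a constant to $N^{1-1/\lceil R\rceil}$. Once $R$ is of order $\log N$, it is a positive fraction of all sites.
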